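# On the domain of parameters of the Halley method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halley's method is studied in Banach spaces for operators whose second derivative is bounded and $\omega$-conditioned. In terms of the usual parameters $a_0$, $b_0$ and $A$, we prove convergence whenever $a_0<1/2$, $4Ab_0\log^2(1-2a_0)\le1$, and an explicit ball lies in the domain. This region strictly contains that of Ezquerro and Hernández and, for the same data, that of the cubic majorant. Operators on $\ell^1$ show that, for unrestricted $\omega$, the bound on $b_0$ is optimal up to a constant factor as $a_0\to1/2$. For Hölder continuous second derivatives one logarithm can be removed, but the method may still break down at $a_0=1/2$, however small the positive Hölder constant is.

*Keywords:* Nonlinear equations in Banach spaces; Halley's method; Semilocal convergence; Recurrence relations; Domain of parameters; R-order of convergence

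## 1. Introduction

Many differential and integral problems can be written as an equation

$$F(x)=0,\tag{1}$$

where $F$ is a twice Fréchet differentiable operator from an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. A classical iteration for (1) is Halley's method,

$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ T_n&=F'(x_n)+\tfrac12F''(x_n)(y_n-x_n),\\ x_{n+1}&=x_n-T_n^{-1}F(x_n),\qquad n\ge0.\end{aligned}\tag{2}$$

Ezquerro and Hernández [4] analyzed (2) under the following conditions, where $\beta,\eta,M>0$:

- **(C1)** $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0\|\le\beta$;
- **(C2)** $\|\Gamma_0F(x_0)\|\le\eta$;
- **(C3)** $\|F''(x)\|\le M$ in $\Omega$;
- **(C4)** $\|F''(x)-F''(y)\|\le\omega(\|x-y\|)$ in $\Omega$, with $\omega$ continuous and nondecreasing and $\omega(0)\ge0$;
- **(C5)** $\omega(tz)\le\varphi(t)\omega(z)$ for $t\in[0,1]$ and $z>0$, with $\varphi:[0,1]\to[0,1]$ continuous.

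The choice $\varphi\equiv1$ is always possible. Put

$$a_0=M\beta\eta,\qquad b_0=\beta\eta\,\omega(\eta),\qquad A=\int_0^1(1-t)\varphi(t)\,dt.$$

Their main result [4, Theorem 2.6] gives convergence if

$$a_0<\frac{3-\sqrt5}{2}=0.381\ldots,\qquad Ab_0<\frac{2(a_0^2-3a_0+1)}{2-a_0},\tag{3}$$

and $\Omega$ contains the closed ball about $x_0$ of a certain radius $R\eta$.

When $\omega(z)=Kz$, the standard criterion asks for positive roots of the cubic majorant

$$\frac K6t^3+\frac M2t^2-\frac t\beta+\frac\eta\beta.\tag{4}$$

See [10,11] for this Lipschitz setting, [7] for more general majorants and [8] for generalized equations. This criterion forces $b_0=O(1-2a_0)$. Recurrence relations for the Lipschitz case go back to Candela and Marquina [3]. Further variants appear in [1,2,5]. Criteria based on other data, such as bounds centered at $x_0$, are not compared with ours.

By Kantorovich's theorem [6], conditions (C1)–(C3) with $a_0\le1/2$ guarantee a solution if $\Omega$ is large enough. Real quadratic polynomials show that $1/2$ cannot be increased. We ask how much of this range is available to Halley's method. For $a_0<1/2$, let

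$$\Delta=\sqrt{1-2a_0},\qquad L=-\log(1-2a_0),\qquad B=\int_0^1\frac{\varphi(t)}{t}\,dt\in[0,\infty].$$

We show that (3) can be replaced by

$$a_0<\frac12,\qquad 4Ab_0\,L\,\min\{L,\,8+4B\}\le1.\tag{5}$$

Thus the admissible size of $b_0$ decreases only logarithmically as $a_0\to1/2$.

In Section 2 we deduce (5) from a finer series criterion. Instead of estimating the residuals of (2), we estimate its distance to the Newton–secant sequence (see Traub [9]), which needs no condition on $\omega$. In Section 3 we check that the R-orders found in [4] persist. In Section 4 we prove that (5) covers both earlier criteria. We also show that the order $L^{-2}$ is optimal for unrestricted $\omega$, and that the series criterion has the optimal order for a scale of logarithmic moduli. For Hölder moduli we only locate the best bound on $b_0$ between the orders $L^{-1}$ and $L^{-1/4}$.

Open and closed balls are written $B(x,r)$ and $\overline{B(x,r)}$.

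## 2. Semilocal convergence of Halley's method

In this section (C1)–(C5) hold and $a_0<1/2$. Method (2) is affine invariant. In the proofs we may therefore replace $F$ by $x\mapsto M\beta\,\Gamma_0F(x_0+x/(M\beta))$, which multiplies distances by $M\beta$, and assume

$$\begin{gathered}x_0=0,\qquad F'(0)=I,\qquad\|F(0)\|\le a_0,\qquad\|F''(x)\|\le1,\\ \|F''(x)-F''(y)\|\le\min\{2,\ \omega(\eta\|x-y\|/a_0)/M\}.\end{gathered}\tag{6}$$

The divided difference $[x,y]=\int_0^1F'(x+t(y-x))\,dt$ is symmetric in $x,y$ and satisfies $[x,y](y-x)=F(y)-F(x)$. Under (6),

$$\|[x,y]-[x,z]\|\le\tfrac12\|y-z\|,\qquad\|I-[x,y]\|\le\tfrac12(\|x\|+\|y\|).\tag{7}$$

### 2.1. Recurrence relations

For $0\le h\le1/2$, let

$$D(h)=(2-h)(2-3h)=4(1-h)^2-h^2,\qquad\kappa(h)=\frac{2h^2}{D(h)}.$$

Then $D(h)\ge(1-h)(4-5h)$, and $\kappa$ increases from $0$ to $2/3$. Starting from $a_0$ and $u_0=1$, define

$$a_{n+1}=\frac{a_n^3}{(2-3a_n)^2},\qquad u_{n+1}=\frac{2-3a_n}{2-a_n}\,u_n,$$

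$$L_n=-\log(1-2a_n),\qquad\ell_n=\log\frac{u_n}{u_{n+1}},\qquad\Lambda_n=4+6L_n\ge4+12a_n.$$

The numbers $1-u_n$ are the well-known Halley iterates for $t^2/2-t+a_0$.

**Lemma 2.1.** *Let $\xi=(1-\Delta)/(1+\Delta)$. Then*

(a) *$a_n\downarrow0$, $u_n\downarrow\Delta$, $u_n\le3u_{n+1}$ and $u_n-\Delta=2\Delta\xi^{3^n}/(1-\xi^{3^n})$;*

(b) *$a_{n+1}u_{n+1}=\frac12\kappa(a_n)a_nu_n$ and $a_{n+1}\le\frac34\kappa(a_n)$;*

(c) *$L_n-L_{n+1}=2\ell_n$ and $\ell_n\ge a_n/(1-a_n)$.*

**Proof.** By induction, $a_{n+1}/a_n\le a_0^2/(2-3a_0)^2<1$. The identity $(2-3h)^2-2h^3=(1-2h)(2-h)^2$ gives $u_n^2(1-2a_n)=\Delta^2$. Hence $u_{n+1}=u_n(u_n^2+3\Delta^2)/(3u_n^2+\Delta^2)$, so each step cubes $(u_n-\Delta)/(u_n+\Delta)$. This gives (a) and the first part of (c).

The identity in (b) follows by substitution. With $h=a_n$, we also have

$$\frac{a_{n+1}}{\kappa(h)}=\frac{h(2-h)}{2(2-3h)}\le\frac34,\qquad\ell_n=2\operatorname{artanh}\frac{h}{2-2h}\ge\frac h{1-h}.\qquad\square$$

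The function $\omega$ enters through

$$\theta_n=\min\Big\{1,\frac{7u_n}3\Big\},\qquad\varepsilon_n=2\int_0^1(1-t)\min\Big\{2,\frac{\omega(t\theta_n\eta)}M\Big\}dt,$$

$$S=\sum_{n\ge0}\kappa(a_n)\Lambda_{n+1}\varepsilon_n.\tag{8}$$

The sequence $\{\varepsilon_n\}$ is nonincreasing, and $\varepsilon_n\le\min\{2,\,2A\omega(\theta_n\eta)/M\}$. In particular $\varepsilon_0\le2Ab_0/a_0$. Our convergence criterion will be $S\le1$.

**Lemma 2.2.** *With $\mu=\max\{a_0,(1-a_0)^2/D(a_0)\}$, we have $S\le2\mu L^2\varepsilon_0$. If $a_0\le2/7$, then $S\le\frac87L^2<1$. If $a_0\ge2/7$, then*

$$S\le\frac{16Aa_0L}{M}\int_\Delta^1\omega\big(\min\{1,7t\}\eta\big)\frac{dt}t.\tag{9}$$

*In all cases, (5) implies $S\le1$.*

**Proof.** The function $(1-h)^2/D(h)$ is increasing, with values $4/15$ at $1/3$ and $1/3$ at $1/2$. So $\mu\le2/7$ if $a_0\le2/7$, and $\mu=a_0$ otherwise. By Lemma 2.1(c),

$$\kappa(a_n)\le2\mu\ell_n^2,\qquad\kappa(a_n)\le\frac{2a_n\ell_n}{4-5a_n}\le\frac43\mu\ell_n.$$

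Therefore

$$\kappa(a_n)\Lambda_{n+1}\le8\mu\ell_n(\ell_n+L_{n+1})=2\mu(L_n^2-L_{n+1}^2).$$

Summation gives $S\le2\mu L^2\varepsilon_0$. For $a_0\le2/7$ this is at most $\frac87L^2\le\frac87\log^2\frac73<1$. For $a_0\ge2/7$ it is at most $4Ab_0L^2$.

In the latter case we also get $S\le8a_0L\sum\ell_n\varepsilon_n$. Now $\ell_n=\int_{u_{n+1}}^{u_n}dt/t$, and $\theta_n\le\min\{1,7t\}$ on this interval. This proves (9). By (C5), the integral in (9) is at most $(\log7+B)\omega(\eta)$. Hence $S\le4Ab_0L(8+4B)$. $\square$

Next, set $\rho_0=0$ and

$$\rho_{n+1}=\frac{(a_n+\rho_n)^3-a_n^3+2\varepsilon_n(a_n+\rho_n)^2}{(2-3a_n)(2-a_n-5\rho_n)}.\tag{10}$$

**Lemma 2.3.** *If $S\le1$, then (10) is well defined and*

(a) *$0\le\rho_n\le S/\Lambda_n\le1/4$;*

(b) *$\rho_n\to0$;*

(c) *$u_n(a_n+\rho_n)/(1-\rho_n)\le\theta_na_0$.*

**Proof.** (a) Let $S_n$ be the sum of the first $n$ terms of (8). We prove $\Lambda_n\rho_n\le S_n$, which also keeps the denominator in (10) positive. Equality holds for $n=0,1$.

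Assume the inequality for some $n\ge1$. Write $h,\rho,\varepsilon,\Lambda,\Lambda'$ for $a_n,\rho_n,\varepsilon_n,\Lambda_n,\Lambda_{n+1}$, and put $J=\kappa(h)\Lambda'\varepsilon$. By (10) and $S_{n+1}\le1$,

$$\Big(1-\frac{5\rho}{2-h}\Big)\Lambda'\rho_{n+1}=J+\frac{\rho\Lambda'}{D(h)}\big(3h^2+3h\rho+\rho^2+4\varepsilon h+2\varepsilon\rho\big),$$

$$\Big(1-\frac{5\rho}{2-h}\Big)S_{n+1}\ge J+\Lambda\rho-\frac{5\rho}{2-h}.$$

Since $\Lambda'\rho\le1$, it suffices to show

$$3h+\rho+2\varepsilon+4\varepsilon h\Lambda'+5(2-3h)\le D(h)\Lambda-3h^2\Lambda'.$$

The right side equals $(4-8h)\Lambda'+12\ell_nD(h)$, which is at least $16-32h+12h(4-5h)$. So we only need

$$\rho+2\varepsilon+4\varepsilon h\Lambda'\le6+28h-60h^2.\tag{11}$$

From $\kappa(a_{n-1})\Lambda_n\varepsilon_{n-1}\le1$ and Lemma 2.1(b) we get $\varepsilon h\Lambda\le3/4$. There are three cases.

- If $h\le1/20$, then $\Lambda'<4.01$. The left side of (11) is below $6$, and the right side is at least $6$.
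- If $1/20\le h\le5/12$, the left side is at most $\frac14+4+3=\frac{29}4$, and the right side is at least $\frac{29}4$.
- If $h\ge5/12$, then $\varepsilon\le9/20$. The left side is below $5$, and the right side is at least $5$.

(b) Let $\varrho=\limsup\rho_n\le1/4$. Since $a_n\to0$ and $\varepsilon_n\le2$,

$$\varrho\le\frac{\varrho^3+4\varrho^2}{2(2-5\varrho)}\le\frac{17}{24}\varrho.$$

Thus $\varrho=0$.

(c) The case $n=0$ is clear, so let $n\ge1$. Suppose first that $a_0\ge2/7$. By (a),

$$\frac{a_n+\rho_n}{1-\rho_n}\le a_n+\frac{1+a_n}{3+12a_n}\le\frac{1+2a_n}3.$$

The number $u_n(1+2a_n)/3$ is at most $2u_n/3\le\frac73u_na_0$. It is also at most $(2+2a_0)/9\le a_0$, because $u_n\le2/3$ and $a_nu_n\le a_0/3$.

Suppose now that $a_0<2/7$. Then $\theta_n=1$, $a_nu_n\le a_0/24$ and $L\le3a_0$. Lemma 2.2 gives $\rho_n\le\frac{18}7a_0^2\le\min\{0.74a_0,\,0.21\}$. The claim follows from $1/24+0.74<0.79$. $\square$

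We compare (2) with the Newton–secant sequence

$$\bar x_0=x_0,\qquad\bar y_n=\bar x_n-F'(\bar x_n)^{-1}F(\bar x_n),\qquad\bar x_{n+1}=\bar x_n-[\bar x_n,\bar y_n]^{-1}F(\bar x_n).$$

The next lemma is the usual Kantorovich argument for this sequence.

**Lemma 2.4.** *Assume (6) and $\overline{B(0,1-\Delta)}\subseteq\Omega$. Then this sequence is well defined, and*

$$\|\bar x_n\|\le1-u_n,\quad\|F(\bar x_n)\|\le a_nu_n^2,\quad\|\bar y_n-\bar x_n\|\le a_nu_n,\quad\|\bar x_{n+1}-\bar y_n\|\le\frac{a_n^2u_n}{2-a_n}.$$

*It converges to a solution $x^*$ of (1), and $\|x^*-\bar x_n\|\le u_n-\Delta$.*

**Proof.** The first two bounds hold for $n=0$. If they hold for $n$, the Banach lemma gives the third. Then $\|F(\bar y_n)\|\le a_n^2u_n^2/2$ and, by (7), $\|[\bar x_n,\bar y_n]^{-1}\|\le2/((2-a_n)u_n)$. The fourth bound follows from $\bar x_{n+1}-\bar y_n=-[\bar x_n,\bar y_n]^{-1}F(\bar y_n)$. Hence

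$$\|\bar x_{n+1}-\bar x_n\|\le\frac{2a_nu_n}{2-a_n}=u_n-u_{n+1}.$$

Finally,

$$F(\bar x_{n+1})=\big([\bar y_n,\bar x_{n+1}]-[\bar y_n,\bar x_n]\big)(\bar x_{n+1}-\bar y_n)$$

has norm at most $a_n^3u_n^2/(2-a_n)^2=a_{n+1}u_{n+1}^2$. This closes the induction, and Lemma 2.1(a) gives the last assertion. $\square$

**Lemma 2.5.** *Assume (6), $S\le1$ and $\overline{B(0,1-\Delta+\Delta S/4)}\subseteq\Omega$. Then (2) is well defined, $x_n$ and $y_n$ lie in this ball, and for all $n\ge0$:*

(I) $\|x_n-\bar x_n\|\le u_n\rho_n$;

(II) $\|F'(x_n)^{-1}\|\le1/(u_n(1-\rho_n))$;

(III) $\|y_n-x_n\|\le u_n(a_n+\rho_n)/(1-\rho_n)$;

(IV) $\|T_n^{-1}\|\le2(1-\rho_n)/(u_n(2-a_n-5\rho_n))$.

**Proof.** Item (I) holds for $n=0$. Assume it for $n$, omit this index, and write $h=a_n$. Then $\|x\|\le1-u(1-\rho)\le1-\Delta(1-S/4)$, and (II) follows. From

$$F'(x)(\bar y-y)=\big(F(x)+F'(x)(\bar x-x)-F(\bar x)\big)+\big(F'(x)-F'(\bar x)\big)(\bar y-\bar x)$$

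we obtain

$$\|y-\bar y\|\le\frac{u\rho(h+\rho/2)}{1-\rho}\le\frac{uS(h+1/8)}{3+12h}\le\frac{uS}{12}.\tag{12}$$

So $\|y\|\le1-u(1-h)(1-S/4)$. As $u(1-h)\ge u_{n+1}\ge\Delta$, the point $y$ lies in the ball.

The triangle inequality and the first bound in (12) give (III). Item (IV) follows from $\|I-T\|\le\|x\|+\frac12\|y-x\|$ and the Banach lemma.

By (III) and Lemma 2.3(c), $\|y-x\|\le\theta_na_0$. The mean value inequality and (6) then yield

$$\|T-[x,y]\|\le\tfrac12\varepsilon\|y-x\|.$$

Let $z=\bar x_{n+1}$ and

$$\Psi(p,q)=F(p)+[p,q](z-p)=F(q)+[p,q](z-q).$$

We have $\Psi(\bar x,\bar y)=0$. Changing one argument at a time gives

$$\Psi(x,y)=\big([x,\bar y]-[\bar x,\bar y]\big)(z-\bar y)+\big([x,y]-[x,\bar y]\big)(z-x).$$

Moreover, $\|z-x\|\le2u(h+\rho)/(2-h)$ and

$$T(z-x_{n+1})=\Psi(x,y)+(T-[x,y])(z-x).$$

By (7), (12) and Lemma 2.4,

$$\|T(z-x_{n+1})\|\le u^2\,\frac{\rho h^2+\rho(2h+\rho)(h+\rho)+2\varepsilon(h+\rho)^2}{2(2-h)(1-\rho)}.$$

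The numerator of this fraction is that of (10). Applying (IV), we get (I) for $n+1$. $\square$

### 2.2. A semilocal convergence result

**Theorem 2.6.** *Let $F:\Omega\subseteq X\to Y$ be twice Fréchet differentiable on an open convex set, and let (C1)–(C5) hold. Suppose (5) or, more generally, that $a_0<1/2$ and the series (8) satisfies $S\le1$. Suppose also that $\overline{B(x_0,r)}\subseteq\Omega$, where*

$$r=\frac{1-\Delta+\Delta S/4}{M\beta}\le\frac{1-3\Delta/4}{M\beta}.$$

*Then (2) is well defined, $x_n,y_n\in\overline{B(x_0,r)}$, and $\{x_n\}$ converges to a solution $x^*$ of (1). With $\xi=(1-\Delta)/(1+\Delta)$ and $\rho_n$ given by (10),*

$$\|x^*-x_n\|\le\frac1{M\beta}\Big(\frac{2\Delta\,\xi^{3^n}}{1-\xi^{3^n}}+u_n\rho_n\Big),\qquad n\ge0.\tag{13}$$

**Proof.** By Lemma 2.2, $S\le1$ in either case. Lemmas 2.1, 2.4 and 2.5 give the location of the iterates and (13). The right side of (13) tends to zero by Lemma 2.3(b). $\square$

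If $\omega=0$, then $\rho_n=0$, and (13) is the known bound that is attained by quadratic polynomials (compare [3]).

### 2.3. Uniqueness of the solution

The uniqueness region is the classical one of Kantorovich.

**Theorem 2.7.** *Under the hypotheses of Theorem 2.6, $x^*$ is the only solution of (1) in $B(x_0,(1+\Delta)/(M\beta))\cap\Omega$.*

**Proof.** Assume (6), and let $z^*$ be a solution in this set. Since $\|x^*\|\le1-\Delta$, (7) gives $\|I-[x^*,z^*]\|<1$. Hence $[x^*,z^*](z^*-x^*)=0$ implies $z^*=x^*$. $\square$

## 3. On the R-order of convergence

The orders obtained in [4] remain valid in the larger domain. We use the standard error identity for (2), as in [7].

**Theorem 3.1.** *Under the hypotheses of Theorem 2.6, the Q-order and the R-order of (2) are at least two. If (C5) holds with $\varphi(t)=t^q$, $0<q\le1$, they are at least $2+q$.*

**Proof.** Assume (6). Put $e_n=x_n-x^*$ and $r_n=F'(x_n)e_n-F(x_n)$. Then $\|r_n\|\le\frac12\|e_n\|^2$ and

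$$T_ne_{n+1}=\big(r_n-\tfrac12F''(x_n)e_n^2\big)+\tfrac12F''(x_n)\big(F'(x_n)^{-1}r_n,\,e_n\big).$$

By Lemma 2.5, $\|F'(x_n)^{-1}\|\le4/(3\Delta)$ and $\|T_n^{-1}\|\le8/\Delta$. So the last term is $O(\|e_n\|^3)$. Taylor expansion at $x_n$ shows that the first term is $O(\|e_n\|^2)$, and $O(\|e_n\|^{2+q})$ if $\varphi(t)=t^q$. $\square$

## 4. On the domain of parameters

### 4.1. Comparison with earlier conditions

The radius $R\eta$ of [4] is given by

$$R=\frac2{(2-a_0)(1-c_0)},\qquad c_0=\frac{a_0^2}{D(a_0)}+\frac{2Ab_0}{2-3a_0},$$

and (3) implies $c_0<1$.

**Proposition 4.1.** (a) *Condition (3) implies (5) and $r\le R\eta$.*

(b) *If $\omega(z)=Kz$ with $K>0$, $\varphi(t)=t$, and (4) has a positive root, then (5) holds.*

**Proof.** Write $a=a_0$, $b=b_0$ and $D=D(a_0)$.

(a) We have $L\le\Delta^{-1}-\Delta=2a/\Delta$. So $4AbL^2\le1$ follows if

$$(1-2a)(2-a)-32a^2(a^2-3a+1)\ge0.$$

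For $a\le0.4$ the left side is at least $2-5a-30a^2+83a^3$. The minimum of this cubic on $[0,\infty)$ is $0.039\ldots$, attained at $a=0.306\ldots$.

For the radii, let $\bar c=a^2/D$. By Lemma 2.1(b),

$$1-\Delta=\sum_{n\ge0}\frac{2a_nu_n}{2-a_n}\le\frac{2a}{(2-a)(1-\bar c)}.$$

Hence $Ra-(1-\Delta)\ge4aAb/(D-a^2)$. Lemma 2.2 gives $\Delta S/4\le4\mu aAb/\Delta$. It remains to check that $\mu(D-a^2)\le\Delta$. For $a<(3-\sqrt5)/2$ this follows from $(1-a)^2\le\Delta$ and

$$\frac{a(D-a^2)}\Delta=4a\Delta+\frac{2a^3}\Delta<\frac4{\sqrt{27}}+0.23<1.$$

(b) If $\tau\eta$ is a positive root, then $\tau>1$ and

$$0<Ab=\frac b6=\frac{(1-2a)\tau^2/4-(1-\tau/2)^2}{\tau^3}.$$

So $a<1/2$, $4Ab\le1-2a$, and $4AbL^2\le L^2e^{-L}\le4e^{-2}<1$. $\square$

The table gives the rounded upper limits for $b_0$ in the Lipschitz case.

| $a_0$ | 0.35 | 0.40 | 0.45 | 0.49 | 0.499 |
|---|---|---|---|---|---|
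| Condition (3) | 0.527 | – | – | – | – |
| Majorant (4) | 0.240 | 0.157 | 0.077 | 0.015 | 0.0015 |
| Condition (5) | 1.035 | 0.579 | 0.283 | 0.098 | 0.0388 |

### 4.2. An auxiliary quadratic operator

For $a_n$ close to $1/2$, the increment $\rho_{n+1}-\rho_n$ in (10) contains terms of size $\rho_n^2$ and $\varepsilon_n$. We now construct an operator for which such growth really occurs. From here on, $C$ and the constants in $O(\cdot)$ are absolute.

Let $V$ be the space of real sequences $w=(w_j)_{j\in\mathbb Z}$ that vanish at $-\infty$ and satisfy

$$\|w\|=\sum_j|\partial w_j|<\infty,\qquad\partial w_j=w_j-w_{j-1}.$$

It is isometric to $\ell^1$, with the unit steps as basis. Every sequence that increases from $0$ to $1$ has norm one. Put

$$\zeta_j=3^{-j},\qquad v_j=\frac1{1+\zeta_j},\qquad(Uw)_j=v_jw_j.$$

Then $\|v\|=\|U\|=1$. For constants $\nu_0\ge1$ and $0<\gamma\le1/\nu_0$, to be fixed in this order, let

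$$c(w,\tilde w)=\gamma\sum_{i,j}\min\{(i-j)^2,\nu_0\}\,\partial w_i\,\partial\tilde w_j.$$

On $\mathbb R\times V$, with norm $|t|+\|w\|$, define for $0<a\le1/2$

$$Q(t,w)=\big(t-a-\tfrac12t^2,\ \ w-tUw-\tfrac12c(w,w)v\big).$$

Then $Q'(0)=I$, $\|Q(0)\|=a$ and $\|Q''\|\le1$.

To describe the iterates we use the following functions of $z\ge0$:

$$m(z)=\frac{3+z}{(1+z)(3+4z)},\qquad\Pi(z)=\prod_{i\ge1}m(3^{-i}z),$$

$$\Pi_1(z)=\frac{\Pi(z)}{1+z},\qquad\Pi_2(z)=\Pi(3z)=m(z)\Pi(z).$$

They decrease from $1$ to $0$. Since $m(z)\le1/(1+z)$ and $m'/m$ is bounded, we have $\Pi_2\le\Pi_1\le\Pi$ and $\Pi+|\Pi'|\le C(1+z)^{-2}$.

Let $E$ be the space of functions $f:[0,\infty)\to\mathbb R$ with

$$\|f\|=|f(0)|+[f]<\infty,\qquad[f]=\sup_{z>0}\frac{(1+z)^2}z\,|f(z)-f(0)\Pi(z)|.$$

The bounds on $\Pi$ and $\Pi'$ give the following facts.

- The functions $1/(1+z)$ and $1/(2-h+2z)$, $0\le h\le1$, form a bounded subset of $E$. They act on $E$ as bounded multipliers, with Lipschitz dependence on $h$.
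- For $1/4\le\lambda\le4$, the maps $f\mapsto f(\lambda\,\cdot)$ are uniformly bounded on $E$, and $\|\Pi(\lambda\,\cdot)-\Pi\|\le C|\lambda-1|$.
- For $u>0$, the sequence $f^u=(f(\zeta_j/u))_j$ belongs to $V$, tends to $f(0)$ at $+\infty$, and satisfies

$$|\partial f^u_j|\le C\|f\|\min\{\zeta_j/u,\ u/\zeta_j\}.\tag{14}$$

We write $c_u(f,g)=c(f^u,g^u)$.

**Lemma 4.2.** *For a suitable absolute constant $\nu_0$, we have $c_u(2\Pi+\Pi_1,\Pi_2-\Pi)\ge\gamma/2$ for all $u>0$.*

**Proof.** The sequences $\Pi^u$, $\Pi_1^u$ and $\Pi_2^u$ are distribution functions on $\mathbb Z$, and the third is the first shifted by one. Call their means $\bar\jmath$, $\bar\jmath_1$ and $\bar\jmath+1$. Since $\Pi_2\le\Pi_1$, we have $\bar\jmath_1\le\bar\jmath+1$. Thus

$$\sum_{i,j}(i-j)^2\,\partial(2\Pi+\Pi_1)^u_i\ \partial(\Pi_2-\Pi)^u_j=3+2(\bar\jmath-\bar\jmath_1)\ge1.$$

By (14), the error made by truncating $(i-j)^2$ at $\nu_0$ tends to zero as $\nu_0\to\infty$, uniformly in $u$. $\square$

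Fix this $\nu_0$. We say that $(t,w)$ has *profile* $P\in E$ if $0\le t<1$ and $w=uP^u$, where $u=1-t$. In that case

$$\|(t,w)\|\ge1-u+uP(0).\tag{15}$$

**Lemma 4.3.** *There are absolute constants $C_1>0$ and $\gamma\in(0,1/2]$ with the following property. Let $F(t,w)=Q(t,w)+g(t)(1,-v)$ with $g\in C^2(\mathbb R)$. Consider a point $(t,w)$ with profile $P$, at which $g=g'=0$ and $g''=\sigma\in[0,1]$. Put $\rho=P(0)$ and $\nu=\sigma+(1-2a)/u^2$, and suppose*

$$0\le\rho\le1,\qquad[P]\le C_1(\gamma\rho+\sigma),\qquad\nu\le\gamma^2(\rho+\sqrt\sigma).$$

*Then the Halley step is defined. The new point has a profile $P^+$, and $\rho^+=P^+(0)$ satisfies*

$$\rho^+\ge\rho+\frac\gamma{12}\rho^2+\frac\sigma2,\qquad[P^+]\le C_1(\gamma\rho^++\sigma).$$

**Proof.** We will choose $\gamma$ after $C_1$, with $2C_1\gamma\le1$. Then $\sigma\le\nu\le\gamma$ and $\|P\|\le2$.

The Newton and Halley points have the form $(t+hu,w')$ and $(t+ku,w^+)$, where

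$$h=\frac12-\frac{1-2a}{2u^2},\qquad k=\frac{2h}{2-(1-\sigma)h}\le\frac23.\tag{16}$$

So $h=\frac12+O(\nu)$ and $k=\frac23+O(\nu)$.

The two operators to be inverted are triangular, with nonzero scalar blocks. Their blocks on $V$ are

$$I-tU-c(w,\cdot)v\qquad\text{and}\qquad I-(t+\tfrac12hu)U-\tfrac12c(w+w',\cdot)v.$$

Since $\|w\|\le Cu$, for small $\gamma$ the first is within $1-u/2$ of $I$. The equations below then give $\|w'\|\le C\|w\|$. So the second is also within $1-u/2$ of $I$, and $\|w^+\|\le C(\|w\|+\sigma u)$.

After multiplication by $1+\zeta_j$, the equations for the $j$th components are

$$\begin{aligned}(u+\zeta_j)w'_j&=huw_j+u^2\alpha_1,\\(2u-hu+2\zeta_j)w^+_j&=(k-h)uw_j+kuw'_j+u^2(\alpha_2+\sigma hk),\end{aligned}\tag{17}$$

where

$$u^2\alpha_1=c(w,w')-\tfrac12c(w,w),\qquad u^2\alpha_2=c(w+w',w^+)-c(w,w').$$

Both $\alpha_1$ and $\alpha_2$ are $O(\gamma\|P\|)$. Thus $w'=uP_1^u$ and $w^+=uP_2^u$, where, in $E$,

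$$\begin{aligned}P_1&=\frac{hP+\alpha_1}{1+z}=\frac P{2(1+z)}+O(\gamma\|P\|),\\P_2&=\frac{(k-h)P+kP_1+\alpha_2+\sigma hk}{2-h+2z}=\frac{mP}3+O(\gamma\|P\|+\sigma).\end{aligned}\tag{18}$$

The new profile is $P^+(z)=P_2(\lambda z)/\lambda$, with $\lambda=1-k=\frac13+O(\nu)$ and $\lambda\ge\frac13$.

Write $mP=\rho\Pi_2+m(P-\rho\Pi)$. The first summand contributes $O(\nu\rho)$ to $[P^+]$. The second contributes at most

$$[P]\,\sup_{z>0}\frac{(1+z)^2}{3(1+z/3)^3}=\frac23[P].$$

Hence

$$[P^+]\le\tfrac23[P]+C_2(\gamma\rho+\gamma[P]+\sigma),$$

where $C_2$ does not depend on $C_1$ or $\gamma$. Take $C_1=6C_2$. Then $C_2\gamma\le1/6$, and so $[P^+]\le C_1(\gamma\rho+\sigma)$.

Evaluating the exact formulas in (18) at $z=0$ gives

$$\rho^+=\rho+\tfrac23\sigma+\tfrac43\alpha_1+2\alpha_2+O(\nu(\rho+\sigma)),$$

and direct expansion gives

$$\tfrac43\alpha_1+2\alpha_2=2c_u(P+P_1,\ P_2-P/3).$$

Up to errors $O(\gamma\rho+\sigma)$ in $E$, the functions $P$, $P_1$ and $P_2$ equal $\rho\Pi$, $\rho\Pi_1/2$ and $\rho\Pi_2/3$. Also $\nu(\rho+\sigma)\le2\gamma^2(\rho^2+\sigma)$. By Lemma 4.2,

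$$\rho^+\ge\rho+\tfrac23\sigma+\tfrac\gamma6\rho^2-C(\gamma^2\rho^2+\gamma\sigma).$$

For small $\gamma$ this proves the first assertion. The second follows because $\rho^+\ge\rho$. $\square$

### 4.3. Optimality of the convergence conditions

**Theorem 4.4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<a_0\le1/2$, and let $\omega\not\equiv0$ be nonnegative, continuous, nondecreasing and concave. Suppose that*

(a) *$a_0<1/2$ and $\min\{1,\omega(\Delta^4)\}\,L^2\ge C_0$, or*

(b) *$\min\{1,\omega(1)\}^4\,L\ge C_0$, where $L=\infty$ if $a_0=1/2$.*

*Then some $C^2$ operator $F:\ell^1\to\ell^1$ satisfies (C1)–(C4) on the whole space, with $x_0=0$, $M=\beta=1$ and $\eta=a_0$, and (2) meets a noninvertible operator after finitely many steps.*

**Proof.** It suffices to find an operator with these data and $F'(0)=I$ such that $\|x_n\|>1$ for some $n$. Indeed, choose a functional $f$ with $\|f\|\le1$ and $f(x_n)=1$. On $\ell^1\oplus_1\mathbb R$, consider

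$$(x,s)\longmapsto\big(F(x),\ s(1-f(x))\big).$$

This operator has the same data. Its iterates are $(x_i,0)$ as long as they are defined, and its derivative at $(x_n,0)$ is singular.

By (15), we therefore need to reach a profile with $\rho>1$. Note that each application of Lemma 4.3 with $\rho>0$ lowers $1/\rho$ by at least $\gamma/13$.

*Case (a).* Let $\sigma=\sigma_0\min\{1,\omega(\Delta^4)\}$, where $\sigma_0\le\gamma^4/9$ is a small absolute constant. Put

$$N=\lceil2/\sqrt\sigma\,\rceil+\lceil13/(\gamma\sqrt\sigma)\rceil.$$

If $C_0$ is large, then $9^N\Delta^2=9^Ne^{-L}\le\sigma$.

Define $a$ by $1-2a=2\Delta^2$. Starting from $t_0=0$, define $t_1,\dots,t_N$ by the rule $t\mapsto t+k(1-t)$, with $k$ as in (16). Inductively,

$$1-t_n\ge3^{-n},\qquad\nu\le3\sigma\le\gamma^2\sqrt\sigma,$$

and consecutive points are more than $2\Delta$ apart.

There is an even function $\chi$, supported in $[-\Delta,\Delta]$ and with Lipschitz constant at most $\sigma/\Delta^4$, such that

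$$\chi(0)=\sigma,\qquad-\tfrac12\Delta^2\le\chi\le\sigma,\qquad\int_0^\Delta\chi(s)\,ds=\int_0^\Delta s\chi(s)\,ds=0.$$

To obtain it, start with $\sigma(1-|s|/\Delta^3)_+$. Cancel its two moments with a combination of two fixed Lipschitz functions of $|s|/\Delta$ supported in $[1/2,1]$. The coefficients are $O(\sigma\Delta^2)$, so the stated bounds hold when $\sigma_0$ is small.

Let $g(0)=g'(0)=0$ and $g''(t)=\sum_{n=0}^N\chi(t-t_n)$. Then $g=g'=0$ and $g''=\sigma$ at every $t_n$. The operator $F=Q+g(t)(1,-v)$ satisfies

$$\|F''\|\le\sup\big(|1-g''|+|g''|\big)\le1+\Delta^2\le a_0/a$$

and, by concavity of $\omega$,

$$\|F''(x)-F''(y)\|\le4\sigma\min\{1,\|x-y\|/\Delta^4\}\le\omega(\|x-y\|).$$

The point $x_0=0$ has profile $0$, and Lemma 4.3 applies at each step $n<N$ as long as $\rho\le1$. We reach $\rho\ge\sqrt\sigma$ within $\lceil2/\sqrt\sigma\rceil$ steps, and hence $\rho>1$ within $N$ steps. With $\lambda=a_0/a>1$, the operator $x\mapsto\lambda F(x/\lambda)$ has the required data, and its iterates are $\lambda x_n$.

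*Case (b).* We fix a small absolute constant $\delta\le1/20$, then a small absolute constant $\epsilon_0$, and finally a large $C_0$. Put $\epsilon=\epsilon_0\min\{1,\omega(1)\}$ and $a=a_0$. We may assume $a\ge0.49$. Let

$$t_1=\frac{2a}{2-a},\qquad u=1-t_1,\qquad p_1=\frac{\epsilon a^2}{2-a}\in[0.159\,\epsilon,\ \epsilon/6].$$

Let $G$ and $H$ vanish at $0$ together with their first derivatives, and let

$$G''(t)=\epsilon(1-10|t|)_+,\qquad H''(p)=\epsilon^2\Big(1-\frac{|p-p_1|}{\delta\epsilon}\Big)_+.$$

On $[1/10,1]$ the function $G$ is affine, with values in $[0,\epsilon/20]$. Also $H(p)=0$ for $p\le\epsilon/10$.

The function

$$\Pi_3(z)=\frac{3+4z}3\,\Pi_2(z)=\frac{3+z}{3(1+z)}\,\Pi(z)$$

belongs to $E$ and decreases from $1$ to $0$. So $\hat v=U\Pi_3^u$ has norm one. On $\mathbb R^2\times V$, with norm $|t-p|+|p|+\|w\|$, define

$$F(t,p,w)=\Big(t-a-\tfrac12t^2+H(p),\ \ p-G(t),\ \ w-tUw-\tfrac12c(w,w)v-H(p)\hat v\Big).$$

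This space is the $\ell^1$-sum of $V$ and the lines through $e_i=(1,i,0)$, $i=0,1$. The vectors

$$-F''(e_i,e_j)=(1-ijH'',\ G'',\ ijH''\hat v)$$

have norm one, and the remaining blocks of $F''$ are those of $Q''$. Thus $\|F''\|\le1$. Moreover $F'(0)=I$, $\|F(0)\|=a_0$, and, for small $\epsilon_0$,

$$\|F''(x)-F''(y)\|\le C\delta^{-1}\epsilon\min\{1,\|x-y\|\}\le\omega(\|x-y\|).$$

Direct calculation gives $x_1=(t_1,p_1,0)$. At $p_1$ we have $H=\delta^2\epsilon^4/6$, $H'=\delta\epsilon^3/2$ and $H''=\epsilon^2$. So in the second step the two linear systems for $(t,p)$ are invertible. The Newton and Halley increments of $t$ are $hu$ and $ku$, with

$$|h-\tfrac12|+|k-\tfrac23|=O(\Delta^2+\epsilon^4).$$

Since $G$ is affine on $[1/10,1]$, both new points satisfy $p=G(t)$. The corresponding increments $d_1,d_2$ of $p$ therefore lie in $[-\epsilon/6,-\epsilon/10]$.

The blocks on $V$ are invertible as in Lemma 4.3. With $H$ and its derivatives evaluated at $p_1$, the equations corresponding to (17) are

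$$\begin{aligned}(u+\zeta_j)w'_j&=(H+H'd_1)\,\Pi_3(\zeta_j/u),\\(2u-hu+2\zeta_j)w_j^+&=kuw_j'+c(w',w^+)+(2H+2H'd_2+H''d_1d_2)\,\Pi_3(\zeta_j/u).\end{aligned}$$

Here $H''d_1d_2\in[\epsilon^4/100,\epsilon^4/36]$. The terms with $H$ and $H'$ are $O(\delta\epsilon^4)$, and $c(w',w^+)=O(\epsilon^8)$. Hence the $(t,w)$-part of $x_2$ has the profile

$$P=\frac{2\epsilon^2d_1d_2}{u^2}\,\Pi+O\big((\delta+\Delta^2+\epsilon^4)\epsilon^4\big).$$

With the constants chosen in the stated order, $\epsilon^4/100\le P(0)\le1$ and $[P]\le C_1\gamma P(0)$.

From then on $p=G(t)\le\epsilon/20$ as long as $1/10\le t<1$. So $H$ plays no further role, and $(t,w)$ follows Halley's method for $Q$. Put $N=2+\lceil1300/(\gamma\epsilon^4)\rceil$. For large $C_0$, (16) gives inductively

$$1-t_n\ge3^{-n-1},\qquad\nu\le9^{N+1}\Delta^2\le\gamma^2\epsilon^4/100,\qquad2\le n\le N.$$

Lemma 4.3, with $\sigma=0$, now yields $\rho>1$ by step $N$. $\square$

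**Corollary 4.5.** *Consider operators between arbitrary Banach spaces that satisfy (C1)–(C4) with $\Omega=X$. In (a)–(c), let $a_0<1/2$.*

(a) *Let $\omega$ be unrestricted and $0<b_0\le1$. Method (2) always converges if $b_0L^2\le1/2$. It breaks down for some operator with parameters $(a_0,b_0)$ if $b_0L^2\ge C_0$.*

(b) *Let $M=\beta=1$, $0\le\alpha<1$, $0<b\le1$, and $\omega(z)=b\,[\log(e^2/\min\{z,1\})]^{-\alpha}$ for $z>0$. Method (2) always converges if $bL^{2-\alpha}\le(1-\alpha)/4$. It can break down if $bL^{2-\alpha}\ge4C_0$.*

(c) *Let $\omega(z)=Kz^q$ with $0<q\le1$, and let $0<b_0\le1$. Method (2) always converges if*

$$b_0L\le\frac{q(1+q)(2+q)}{16(1+2q)}.$$

*It can break down if $b_0^4L\ge C_0$.*

(d) *If $a_0=1/2$ and $M=\beta=1$, method (2) can break down for every concave $\omega\not\equiv0$.*

**Proof.** For convergence we apply Theorem 2.6. In (a), use (5) with $\varphi\equiv1$ and $A=1/2$. In (c), use (5) with $A=1/((1+q)(2+q))$ and $B=1/q$. In (b), Lemma 2.2 settles the case $a_0\le2/7$. For $a_0\ge2/7$, (9) gives

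$$S\le4bL\int_\Delta^1\Big(\log\frac1t\Big)^{-\alpha}\frac{dt}t\le\frac{4bL^{2-\alpha}}{1-\alpha}.$$

For breakdown in (a), apply Theorem 4.4(a) with $\omega\equiv b_0/a_0$. In (b), $\omega$ is concave, $L\ge1$, and $\omega(\Delta^4)=b(2+2L)^{-\alpha}\ge b/(4L^\alpha)$, so Theorem 4.4(a) applies again. In (c), apply Theorem 4.4(b) with $K=b_0/a_0^{1+q}\ge b_0$. Item (d) is Theorem 4.4(b) with $L=\infty$. $\square$

**Remark.** By Kantorovich's theorem, every operator in Theorem 4.4 has a zero, and Newton's method converges to it from $x_0$. We have not computed $C_0$, and the exact power of $L$ in the Hölder case remains open.
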